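# HOW MANY LINEAR GAINS DOES A ROBUST REGULARIZED LEAST-SQUARES SOLUTION REQUIRE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a robust regularized least-squares problem depends nonlinearly on the data through a scalar multiplier. This letter asks how well it can be replaced by switching among $k$ precomputed linear gains. For positive-definite weights and one norm-bounded perturbation block, the best factor that can be guaranteed on the min-max cost, over models of all dimensions, lies between $\sec^2\frac{\pi}{4k+3}$ and $\sec^2\frac{\pi}{4k+1}$. The number of gains needed for any prescribed accuracy is thereby determined to within one; for an accuracy of one percent it is exactly eight. For a single gain the best factor is $4/3$, and it is attained in closed form. The customary design with a frozen multiplier cannot guarantee less than $(3+2\sqrt2)/4$.

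**Key words.** Regularization, least-squares, uncertainty, gain scheduling, lower bound, cross-ratio.

## 1. INTRODUCTION.

A convenient feature of the regularized least-squares problem

$$\min_x\ \left[x^TQx+\|Ax-b\|_W^2\right],\qquad \|r\|_W^2\triangleq r^TWr, \tag{1.1}$$

is that its solution is linear in $b$. One gain matrix, computed in advance, serves for all measurements.

This feature is lost when $\{A,b\}$ are uncertain and the worst-case cost is minimized. That problem was solved in [1, 2], following the treatment of the unregularized case in [3, 4]. Its solution contains a multiplier $\lambda$ that must be found, for each new data vector, by minimizing a function $G(\lambda)$ to the right of a threshold $\lambda_l$. Sayed and Chen [5] proved that $G$ has no non-global local minima on $(\lambda_l,\infty)$. The minimization is therefore safe, but it still has to be carried out on-line. The usual shortcut, suggested in [6], is to freeze $\lambda=(1+\alpha)\lambda_l$ for some $\alpha>0$, which restores a linear gain.

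This letter determines the price of removing the minimization. We allow any $k$ linear gains, together with any rule for choosing one of them after the data are seen. The relative excess cost that can be guaranteed for all models with positive-definite weights turns out to lie between $\tan^2\frac{\pi}{4k+3}$ and $\tan^2\frac{\pi}{4k+1}$. For $k=1$ it equals $1/3$. We also find the exact guarantee of the frozen multiplier for every $\alpha$, and it is always worse than that of the best linear gain.

We are not aware of earlier sharp bounds for this problem, but several lines of work are related. Piecewise-affine approximation of optimizers is the subject of multiparametric programming [7], where the partition is built in the full parameter space. The order $\epsilon^{-1/2}$ is known for the number of pieces in an $\epsilon$-approximation of a one-parameter solution path [8]. Here the parameter is the entire data vector, and the count is obtained up to an additive one. Ratio criteria are used in control with a different, clairvoyant benchmark [9].

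Our construction uses the fact, familiar from composite quadratic Lyapunov functions [10], that a minimum of inverse quadratic forms describes a convex hull of ellipsoids. Splitting a vector between two Euclidean norms by a spectral multiplier is a standard device for the $K$-functional of interpolation theory [11]. The constant $\sqrt{4/3}$ also occurs there, in the different problem of $K$-divisibility [12].

The results are stated in Sec. 2, interpreted in Sec. 3, and proved in Secs. 4–6.

## 2. THE ROBUST PROBLEM AND ITS LINEAR APPROXIMATIONS.

A *model* is a collection $\{A,E_a,H,Q,W\}$ of real matrices of compatible sizes with

$$Q>0,\qquad W>0,\qquad H\ne0.$$

The *data vector* is $c=\mathrm{col}\{b,E_b\}$. The perturbations have the form $[\delta A\ \ \delta b]=H\Delta[E_a\ \ E_b]$ with $\|\Delta\|\le1$. The worst-case cost of $x$ and its optimal value are

$$C(x,c)\triangleq\max_{\|\Delta\|\le1}\left[x^TQx+\|Ax-b+H\Delta(E_ax-E_b)\|_W^2\right],\qquad V(c)\triangleq\min_xC(x,c). \tag{2.1}$$

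Note that $V(c)>0$ for $c\neq0$. Also, $\sqrt C$ is a maximum of seminorms of the pair $(x,c)$, so it satisfies the triangle inequality. Let

$$\lambda_l\triangleq\|H^TWH\|,\qquad W(\lambda)\triangleq\left(W^{-1}-\lambda^{-1}HH^T\right)^{-1}\quad(\lambda>\lambda_l).$$

**THEOREM 2.1 (cf. [1, 2]).** *For all $x$ and $c$,*

$$C(x,c)=\inf_{\lambda>\lambda_l}\left[x^TQx+\lambda\|E_ax-E_b\|^2+\|Ax-b\|^2_{W(\lambda)}\right]. \tag{2.2}$$

*Proof:* We recall the argument, since we use the open interval. Put $r=Ax-b$ and $\phi=\|E_ax-E_b\|$. The task is to maximize $\|r+Hy\|_W^2$ over $\|y\|\le\phi$. For $\lambda>\lambda_l$, the unconstrained maximum of $\|r+Hy\|_W^2-\lambda\|y\|^2$ is $\|r\|^2_{W(\lambda)}$, attained at $y(\lambda)=(\lambda I-H^TWH)^{-1}H^TWr$. This proves "$\le$" in (2.2).

If $\phi=0$, equality follows on letting $\lambda\to\infty$. It is also clear if $\|y(\lambda)\|=\phi$ for some $\lambda$. Otherwise $\|y(\lambda)\|<\phi$ throughout. Add to $y(\lambda)$ an eigenvector of $H^TWH$ for $\lambda_l$ so that the sum has norm $\phi$. This vector attains the bracket in (2.2) to within $4\phi^2(\lambda-\lambda_l)$, and we let $\lambda\downarrow\lambda_l$. ∎

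For fixed $\lambda$, let $x(\lambda)$ minimize the bracket in (2.2), and let $G(\lambda)$ be the minimum. These are the functions studied in [5]. The vector $x(\lambda)$ is linear in $c$, and

$$V(c)=\inf_{\lambda>\lambda_l}G(\lambda).$$

The endpoints must be treated as limits, because the pseudo-inverse formula used in [5] at $\lambda=\lambda_l$ can fall below $V(c)$. For example, if $A=E_a=0$ and $Q=W=H=b=E_b=1$, that formula gives $2$, while $V(c)=4$.

The best factor that $k$ linear gains can guarantee is

$$\rho_k\triangleq\sup_{\text{models}}\ \inf_{L_1,\dots,L_k}\ \sup_{c\ne0}\ \min_{1\le j\le k}\ \frac{C(L_jc,c)}{V(c)}. \tag{2.3}$$

The first supremum is over models of all dimensions. The gains may depend on the model in any way, and the inner minimum grants the best possible switching rule. Our main result is the following.

**THEOREM 2.2.** *For every $k\ge1$,*

$$\sec^2\frac{\pi}{4k+3}\ \le\ \rho_k\ \le\ \sec^2\frac{\pi}{4k+1}. \tag{2.4}$$

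*The upper bound is met by explicit gains, one of which is selected by testing the signs of at most $\lceil\log_2k\rceil$ precomputed quadratic forms in $c$. The lower bound already holds over models with $2k+1$ unknowns, and it remains valid for affine gains.*

Let $k(\epsilon)$ be the least $k$ with $\rho_k\le1+\epsilon$. Inverting (2.4) gives, for every $\epsilon>0$,

$$\left\lceil\frac{\pi}{4\arctan\sqrt\epsilon}-\frac34\right\rceil\ \le\ k(\epsilon)\ \le\ \left\lceil\frac{\pi}{4\arctan\sqrt\epsilon}-\frac14\right\rceil. \tag{2.5}$$

The two sides differ by at most one. In particular, $k(0.01)=8$ and $k(0.001)=25$. For one gain the answer is exact.

**THEOREM 2.3.** *It holds that $\rho_1=4/3$. For every model and every $c$, the linear estimate*

$$x^\circ\triangleq\left[x(\lambda)-\lambda_l\frac{dx(\lambda)}{d\lambda}-\lambda_l^2\frac{d^2x(\lambda)}{d\lambda^2}\right]_{\lambda=2\lambda_l} \tag{2.6}$$

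*satisfies $C(x^\circ,c)\le\frac43V(c)$.*

Differentiating the normal equations for $x(\lambda)$ shows that the three vectors in (2.6) solve linear systems with the same coefficient matrix, $Q+\lambda E_a^TE_a+A^TW(\lambda)A$. A single factorization of this matrix therefore suffices, as it does for the frozen design. The correction terms in (2.6) cannot be replaced by a better choice of $\lambda$.

**THEOREM 2.4.** *For $\lambda=(1+\alpha)\lambda_l$ with $\alpha>0$,*

$$\sup_{\text{models}}\ \sup_{c\ne0}\frac{C(x(\lambda),c)}{V(c)}=\frac14\left(1+\sqrt{1+\max\{\alpha,1/\alpha\}}\right)^2. \tag{2.7}$$

*The smallest value, at $\alpha=1$, is $(3+2\sqrt2)/4\approx1.457$. No smaller factor can be guaranteed even if $\lambda>\lambda_l$ is allowed to depend on the model.*

## 3. TWO APPLICATIONS.

Both applications considered in [5] involve a state equation

$$x_{i+1}=(F_i+\delta F_i)x_i+(G_i+\delta G_i)u_i,\qquad[\delta F_i\ \ \delta G_i]=Z\Delta[E_f\ \ E_g].$$

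Our results concern one min-max step of each.

### 3.1. State Regulation.

Given $x_i$, the regulator minimizes the worst-case value of $u_i^TQ_iu_i+x_{i+1}^TP_{i+1}x_{i+1}$. If $Q_i>0$, $P_{i+1}>0$ and $Z\ne0$, this is (2.1) with

$$A=G_i,\quad E_a=E_g,\quad H=Z,\quad Q=Q_i,\quad W=P_{i+1},\quad c=-\mathrm{col}\{F_i,E_f\}\,x_i.$$

Theorem 2.2 supplies $k$ state-feedback gains and a partition of the state space by $k-1$ quadratic forms. The guarantee does not depend on the state dimension.

Conversely, every model arises in this way. Take $x_i=c$ and

$$F_i=-\mathrm{diag}\{I,0\},\quad G_i=\mathrm{col}\{A,0\},\quad Z=\mathrm{col}\{H,0\},\quad E_f=-[0\ \ I],\quad E_g=E_a,$$

with $Q_i=Q$ and $P_{i+1}=\mathrm{diag}\{W,I\}$. The lower bounds therefore apply to switched state feedback as well.

### 3.2. State Estimation.

Given an estimate $\hat x_{i|i}$ and a measurement $y_{i+1}=H_{i+1}x_{i+1}+v_{i+1}$, the update of [6] solves (2.1) for $x=\mathrm{col}\{x_i-\hat x_{i|i},u_i\}$, with

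$$A=H_{i+1}[F_i\ \ G_i],\quad E_a=[E_f\ \ E_g],\quad H=H_{i+1}Z,\quad c=\mathrm{col}\{y_{i+1}-H_{i+1}F_i\hat x_{i|i},\ -E_f\hat x_{i|i}\}.$$

The weights are inverse covariance matrices. When $H_{i+1}Z\ne0$, formula (2.6) gives an update that is linear in $\{\hat x_{i|i},y_{i+1}\}$ and whose worst-case cost is within a factor $4/3$ of optimal.

## 4. THE CONSTRUCTION OF THE GAINS.

### 4.1. A Diagonal Form.

Introduce the variable $\mu=\lambda_l/\lambda$, the matrix $B=\mathrm{col}\{A,E_a\}$, and

$$D_\mu\triangleq\mathrm{diag}\left\{W^{-1}-\frac{\mu}{\lambda_l}HH^T,\ \frac{\mu}{\lambda_l}I\right\},\qquad M_\mu\triangleq BQ^{-1}B^T+D_\mu .$$

Both matrices are affine in $\mu$, positive semi-definite on $[0,1]$, and positive-definite on $(0,1)$. The bracket in (2.2) equals $x^TQx+(c-Bx)^TD_\mu^{-1}(c-Bx)$. By the matrix inversion lemma,

$$x(\lambda)=Q^{-1}B^TM_\mu^{-1}c,\qquad G(\lambda)=c^TM_\mu^{-1}c. \tag{4.1}$$

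Since $M_0+M_1>0$, there is an invertible $U$ with

$$U^TM_1U=\mathrm{diag}\{t_i\},\qquad U^TM_0U=\mathrm{diag}\{1-t_i\},\qquad0\le t_i\le1.$$

Write $z=U^Tc$ and

$$d_\mu(t)\triangleq\mu t+(1-\mu)(1-t),\qquad\Gamma(\mu)\triangleq\sum_{i:\,z_i\ne0}\frac{z_i^2}{d_\mu(t_i)}.$$

For $0<\mu<1$ we have $M_\mu^{-1}=U\,\mathrm{diag}\{1/d_\mu(t_i)\}\,U^T$ and $\Gamma(\mu)=G(\lambda)$. As a map from $[0,1]$ to $[0,\infty]$, the function $\Gamma$ is convex and continuous. It therefore attains its minimum, which is $V(c)$. Its convexity is another way of seeing the unimodality proved in [5].

**LEMMA 1.** *If $\hat\mu$ minimizes $\Gamma$ over $[0,1]$, then $z_i=d_{\hat\mu}(t_i)w_i$ for a vector $w$ satisfying*

$$\sum_it_iw_i^2\le V(c),\qquad\sum_i(1-t_i)w_i^2\le V(c). \tag{4.2}$$

*Proof:* Set $w_i=z_i/d_{\hat\mu}(t_i)$ if $z_i\ne0$, and $w_i=0$ otherwise. This is legitimate because $\Gamma(\hat\mu)<\infty$. Call the two sums $X$ and $Y$. Then

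$$V(c)=\hat\mu X+(1-\hat\mu)Y,\qquad\Gamma'(\hat\mu)=Y-X.$$

Optimality gives $X=Y$ if $0<\hat\mu<1$, $X\le Y$ if $\hat\mu=0$, and $Y\le X$ if $\hat\mu=1$. In each case $\max\{X,Y\}=V(c)$. ∎

### 4.2. Gains from Splitting Functions.

Call $g:[0,1]\to\mathbb R$ a *splitting function* if $g(0)=0$ and $g(1)=1$. Choose functions $f_0,f_1$ on $[0,1]$ with

$$tf_1(t)=g(t),\qquad(1-t)f_0(t)=1-g(t),$$

and define

$$L_g\triangleq Q^{-1}B^TU\,\mathrm{diag}\{f_0(t_i)+f_1(t_i)\}\,U^T. \tag{4.3}$$

For $0<\mu<1$, the frozen design (4.1) corresponds to

$$g_\mu(t)\triangleq\mu t/d_\mu(t),\qquad f_1=\mu/d_\mu,\qquad f_0=(1-\mu)/d_\mu .$$

For $0<t<1$ we also use the formula for $g_\mu(t)$ with $\mu=0$ and $\mu=1$.

**LEMMA 2.** *For every splitting function $g$,*

$$\sqrt{C(L_gc,c)}\ \le\ \Phi_g(z)\triangleq\Big(\sum_it_if_1(t_i)^2z_i^2\Big)^{1/2}+\Big(\sum_i(1-t_i)f_0(t_i)^2z_i^2\Big)^{1/2}.$$

*Proof:* For $m=0,1$ put

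$$v_m=U\,\mathrm{diag}\{f_m(t_i)\}\,z,\qquad x_m=Q^{-1}B^Tv_m,\qquad c_m=M_mv_m.$$

Then $x_0+x_1=L_gc$, $c_0+c_1=c$, and $c_m-Bx_m=D_mv_m$. By (2.2), for every $\mu\in(0,1)$,

$$C(x_m,c_m)\le v_m^T\left(BQ^{-1}B^T+D_mD_\mu^{-1}D_m\right)v_m.$$

The inequality $D_\mu\ge\mu D_1$ implies $D_1D_\mu^{-1}D_1\le D_1/\mu$. Letting $\mu\to1$ gives $C(x_1,c_1)\le v_1^TM_1v_1$. In the same way, letting $\mu\to0$ gives $C(x_0,c_0)\le v_0^TM_0v_0$. These two bounds are the two sums in $\Phi_g(z)$, and the triangle inequality for $\sqrt C$ completes the proof. ∎

For $\mu\in[0,1]$ and $\tau>0$, say that $g$ is *$\tau$-admissible at $\mu$* if some $s\in(0,1)$ satisfies

$$|\mu-s|\le\tau\sqrt{s(1-s)},\qquad|g(t)-g_s(t)|\le|g_\mu(t)-g_s(t)|\quad\text{for all }0<t<1. \tag{4.4}$$

The next lemma shows that this condition need only be checked at the two ends of an interval.

**LEMMA 3.** *If $g$ is $\tau$-admissible at $\mu$ and at $\mu'$, then $C(L_gc,c)\le(1+\tau^2)V(c)$ for every $c$ such that $\Gamma$ has a minimizer $\hat\mu\in[\mu,\mu']$.*

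*Proof:* Take $w$ from Lemma 1 and put $z_i(\nu)=d_\nu(t_i)w_i$, so that $z=z(\hat\mu)$. Since $\Phi_g$ is a seminorm and $z(\nu)$ is affine in $\nu$, the function $\Phi_g(z(\nu))$ is convex. By Lemma 2, it suffices to bound this function at $\mu$ and at $\mu'$. The two cases are identical, so we treat $\mu$.

With $s$ as in (4.4), the Cauchy–Schwarz inequality gives

$$\Phi_g(z(\mu))^2\le\sum_iw_i^2\,d_\mu(t_i)^2\left[\frac{t_if_1(t_i)^2}{s}+\frac{(1-t_i)f_0(t_i)^2}{1-s}\right].$$

If $t=t_i\in(0,1)$, the bracket is the value at $\gamma=g(t)$ of

$$\frac{\gamma^2}{st}+\frac{(1-\gamma)^2}{(1-s)(1-t)}.$$

This is a convex parabola with vertex at $\gamma=g_s(t)$. By (4.4), its value does not decrease when $g(t)$ is replaced by $g_\mu(t)$. Hence the coefficient of $w_i^2$ is at most

$$\frac{\mu^2t_i}{s}+\frac{(1-\mu)^2(1-t_i)}{1-s}.$$

If $t_i\in\{0,1\}$, the coefficient equals this expression. Using (4.2), we obtain

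$$\Phi_g(z(\mu))^2\le\left[\frac{\mu^2}s+\frac{(1-\mu)^2}{1-s}\right]V(c)=\left[1+\frac{(\mu-s)^2}{s(1-s)}\right]V(c)\le(1+\tau^2)V(c).\qquad∎$$

Condition (4.4) involves every $t\in(0,1)$. However, $\nu\mapsto g_\nu(t)$ is a linear-fractional map, and this reduces the construction of $g$ to a single inequality on a cross-ratio.

**LEMMA 4.** *Let $0\le\mu<s<s'<\mu'\le1$, with gaps $a=s-\mu$, $\ell=s'-s$ and $a'=\mu'-s'$. Suppose that*

$$a\le\tau\sqrt{s(1-s)},\qquad a'\le\tau\sqrt{s'(1-s')},\qquad(\ell+a)(\ell+a')\le9aa'. \tag{4.5}$$

*Then the splitting function given on $(0,1)$ by*

$$g=\max\{g_\mu,\ 2g_{s'}-g_{\mu'}\} \tag{4.6}$$

*is $\tau$-admissible at $\mu$ and at $\mu'$.*

*Proof:* Fix $t\in(0,1)$. Let $p_1<p_2<p_3<p_4$ be the images of $\mu,s,s',\mu'$ under the increasing map $\nu\mapsto g_\nu(t)$, and let $\bar a,\bar\ell,\bar a'$ be their successive gaps. The cross-ratio is preserved, so

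$$(1+\bar\ell/\bar a)(1+\bar\ell/\bar a')=(1+\ell/a)(1+\ell/a')\le9.$$

If $\bar\ell>\bar a+\bar a'$, the left side would exceed $(2+\bar a'/\bar a)(2+\bar a/\bar a')\ge9$. Hence $\bar\ell\le\bar a+\bar a'$, which is the same as $2p_3-p_4\le2p_2-p_1$.

It follows that $g(t)=\max\{p_1,2p_3-p_4\}$ lies in both $[p_1,2p_2-p_1]$ and $[2p_3-p_4,p_4]$. These inclusions are the second condition in (4.4) for $(\mu,s)$ and for $(\mu',s')$, respectively. ∎

### 4.3. The Upper Bound in Theorem 2.2.

We now divide $[0,1]$ into $k$ intervals that satisfy Lemma 4. Let

$$\beta=\frac{\pi}{4k+1},\qquad\tau=\tan\beta,\qquad n_j=2\min\{j,k+1-j\}-1\quad(1\le j\le k).$$

Each odd integer occurs at most twice among the $n_j$, so $\sum_j1/(6n_j^2)\le\pi^2/24<1/2$. Define $\delta_j$ by adding the same positive constant to each $1/(6n_j^2)$ so that $\sum_j\delta_j=1/2$. Put

$$\sigma_0=0,\qquad\sigma_j=\sigma_{j-1}+(2-\delta_j)\beta,\qquad\mu_j=\frac{\sin\sigma_j\,\sin(\sigma_j+\beta)}{\cos\beta}. \tag{4.7}$$

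Then $\sigma_k=\pi/2-\beta$, so that $\mu_0=0$ and $\mu_k=1$.

Fix $j$, and let $\theta=\sigma_{j-1}+\beta$ and $\theta'=\sigma_j$. These angles satisfy $0<\theta<\theta'<\pi/2$. We apply Lemma 4 with

$$\mu=\mu_{j-1},\qquad s=\sin^2\theta,\qquad s'=\sin^2\theta',\qquad\mu'=\mu_j.$$

The addition formula for the sine gives $a=\tau\sin\theta\cos\theta$ and $a'=\tau\sin\theta'\cos\theta'$. Thus the four points are correctly ordered, and the first two conditions in (4.5) hold with equality.

For the third condition, write $\psi=\theta+\theta'$, $\omega=\theta'-\theta=(1-\delta_j)\beta$ and $T=\tan\omega$. Then

$$\ell=\sin\psi\sin\omega,\qquad a+a'=\tau\sin\psi\cos\omega,\qquad a'-a=\tau\cos\psi\sin\omega.$$

Since $8aa'=2(a+a')^2-2(a'-a)^2$, we obtain

$$9aa'-(\ell+a)(\ell+a')=\sin^2\psi\,\cos^2\omega\left[(\tau-T)(2\tau+T)-2T^2\tau^2\cot^2\psi\right]. \tag{4.8}$$

The function $\tan u/u$ increases on $(0,\pi/2)$, so $T\le(1-\delta_j)\tau$. Therefore

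$$(\tau-T)(2\tau+T)\ge3\delta_jT^2\ge\frac{T^2}{2n_j^2}.$$

Next, (4.7) gives $(4j-2)\beta\le\psi\le(4j-1)\beta$, and hence $\min\{\psi,\pi-\psi\}\ge2n_j\beta$. The same monotonicity yields $\tau|\cot\psi|\le1/(2n_j)$, so that

$$2T^2\tau^2\cot^2\psi\le\frac{T^2}{2n_j^2}.$$

Thus (4.8) is nonnegative, and (4.5) holds.

Let $L_j$ be the gain (4.3) for the function (4.6). By Lemmas 3 and 4,

$$C(L_jc,c)\le\sec^2\beta\;V(c)$$

whenever $\Gamma$ has a minimizer in $[\mu_{j-1},\mu_j]$. Since $\Gamma$ is convex, such an interval can be found by bisection on the index $j$, using the signs of

$$\Gamma'(\mu_j)=c^TM_{\mu_j}^{-1}(M_0-M_1)M_{\mu_j}^{-1}c,\qquad1\le j\le k-1.$$

At most $\lceil\log_2k\rceil$ of these signs are needed. ∎

### 4.4. The Upper Bound in Theorem 2.3.

Take $g(t)=3t^2-2t^3$. On $(0,1)$ we have $g\ge0=g_0$ and

$$2g_{1/4}(t)-g(t)=\frac{t(2-t)(1-2t)^2}{3-2t}\ge0.$$

Thus $g$ is $(1/\sqrt3)$-admissible at $\mu=0$, with $s=1/4$. The symmetries $g(1-t)=1-g(t)$ and $g_{1-\mu}(1-t)=1-g_\mu(t)$ give the same at $\mu=1$, with $s=3/4$. Lemma 3 yields $C(L_gc,c)\le\frac43V(c)$ for all $c$.

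To identify $L_g$, take $f_1(t)=3t-2t^2$ and $f_0(t)=f_1(1-t)$. Then

$$f_0(t)+f_1(t)=2-(2t-1)^2=\left[\left(1-\frac1{16}\frac{\partial^2}{\partial\mu^2}\right)\frac1{d_\mu(t)}\right]_{\mu=1/2}.$$

By (4.1) and (4.3), $L_gc=x-\frac1{16}\,d^2x/d\mu^2$ at $\mu=1/2$. At this point the chain rule gives

$$\frac{d^2x}{d\mu^2}=16\lambda_l\frac{dx}{d\lambda}+16\lambda_l^2\frac{d^2x}{d\lambda^2}.$$

Hence $L_gc=x^\circ$. ∎

## 5. THE LOWER BOUNDS.

The lower bounds must hold for arbitrary gains, whether or not they have the form (4.3). We reduce the question to a shortest-path problem in the plane.

Let $n=2k+1$ and $q>0$, and consider the model

$$A=E_a=\begin{bmatrix}I_n\\0\end{bmatrix}\in\mathbb R^{(n+1)\times n},\qquad H=W=I_{n+1},\qquad Q=qI_n. \tag{5.1}$$

We use data $b=\mathrm{col}\{\xi,p\}$ and $E_b=\mathrm{col}\{-\xi,p'\}$, where $\|\xi\|=1$ and $p,p'\ge0$. For such data,

$$C(x,c)=q\|x\|^2+\left(\sqrt{\|x-\xi\|^2+p^2}+\sqrt{\|x+\xi\|^2+p'^2}\right)^2.$$

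Define $R(u)=R_-(u)+R_+(u)$, where

$$R_-(u)=\sqrt{(u-1)^2+p^2},\qquad R_+(u)=\sqrt{(u+1)^2+p'^2}.$$

Thus $R(u)$ is the length of the broken line from $(-1,p')$ through $(u,0)$ to $(1,-p)$. Its minimum is $R_*=\sqrt{4+(p+p')^2}$, attained at some $u_*\in[-1,1]$. Projecting $x$ onto $\xi$, and testing $x=u_*\xi$, we get

$$C(x,c)\ge R(\xi^Tx)^2,\qquad V(c)\le q+R_*^2\le(1+q)R_*^2.$$

Now let $k$ affine maps $c\mapsto L_jc+l_j$ be given. Two columns of each $L_j$ multiply $p$ and $p'$. Since $n=2k+1$, we can fix a unit vector $\xi$ orthogonal to all $2k$ of these columns. The numbers $u_j=\xi^T(L_jc+l_j)$ are then *independent of $p$ and $p'$*, and

$$\min_j\frac{C(L_jc+l_j,c)}{V(c)}\ \ge\ \frac1{1+q}\,\min_j\frac{R(u_j)^2}{R_*^2}. \tag{5.2}$$

As $q$ can be arbitrarily small, the next lemma completes the proofs of Theorems 2.2 and 2.3.

**LEMMA 5.** *For any real $u_1,\dots,u_k$ there exist $p,p'\ge0$ such that*

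$$R(u_j)\ge R_*\sec\frac\pi{4k+3}\qquad\text{for all }j.$$

*For $k=1$ the factor can be replaced by $2/\sqrt3$.*

*Proof:* Let $\beta=\pi/(4k+3)$ and $\eta=\sqrt{\cos2\beta}$. Consider the $k+1$ choices

$$p=\eta-\cos\varphi_i,\qquad p'=\eta+\cos\varphi_i,\qquad\varphi_i=\left(4i+\tfrac32\right)\beta,\qquad0\le i\le k.$$

The angles lie in $[3\beta/2,\ \pi-3\beta/2]$. Since $\beta<\pi/6$,

$$\eta^2-\cos^2(3\beta/2)=\tfrac12(1-\cos\beta)(4\cos^2\beta-3)\ge0,$$

so $p,p'\ge0$. For each choice, $R_*=2\sqrt{1+\eta^2}=\sqrt8\cos\beta$. We must therefore find an $i$ for which $R(u_j)\ge\sqrt8$ for all $j$.

We have

$$R_+^2+R_-^2=2(u^2+1+\eta^2+\cos^2\varphi_i),\qquad R_+^2-R_-^2=4(u+\eta\cos\varphi_i).$$

Substituting these expressions gives the identity

$$(R^2-8)\left(8-(R_+-R_-)^2\right)=16\left[(u-\eta\cos\varphi_i)^2-4\sin^2\beta\,\sin^2\varphi_i\right].$$

The triangle inequality gives $|R_+-R_-|\le R_*<\sqrt8$. Consequently, $R(u)<\sqrt8$ exactly when $u$ belongs to the open interval $I_i$ with center $\eta\cos\varphi_i$ and radius $2\sin\beta\sin\varphi_i$.

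The centers decrease with $i$. Put $\bar\varphi=(\varphi_i+\varphi_{i+1})/2$. The distance between the centers of $I_i$ and $I_{i+1}$, and the sum of their radii, are respectively

$$4\eta\cos\beta\,\sin\beta\,\sin\bar\varphi\qquad\text{and}\qquad4\eta^2\sin\beta\,\sin\bar\varphi.$$

Since $\eta\le\cos\beta$, the $k+1$ intervals are pairwise disjoint. One of them contains none of the $k$ points $u_j$, which proves the first claim.

For $k=1$, assume by symmetry that $u_1\le0$, and take $p=0$ and $p'=\sqrt8$. For $u\le0$ the function $R(u)=1-u+\sqrt{(u+1)^2+8}$ is decreasing. Hence $R(u_1)\ge R(0)=4$, while $R_*=2\sqrt3$. ∎

## 6. THE FROZEN MULTIPLIER.

It remains to prove Theorem 2.4. Let $\mu=1/(1+\alpha)$, and define

$$h(\mu,r)\triangleq\frac{\mu+(1-\mu)r}{\mu+(1-\mu)r^2},\qquad\kappa(\mu)\triangleq\frac{1+\mu^{-1/2}}2.$$

With $\kappa=\kappa(\mu)$, the identity

$$\kappa\left[\mu+(1-\mu)r^2\right]-\left[\mu+(1-\mu)r\right]=\kappa(1-\mu)\left(r-\frac1{2\kappa}\right)^2$$

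shows that $\max_rh(\mu,r)=\kappa(\mu)$, attained at $r=1/(2\kappa)\in(0,1)$. The right side of (2.7) equals $\max\{\kappa(\mu),\kappa(1-\mu)\}^2$.

For the upper bound, put $w_i=z_i/d_\mu(t_i)$, $X=\sum t_iw_i^2$ and $Y=\sum(1-t_i)w_i^2$. Lemma 2 with $g=g_\mu$ gives

$$\sqrt{C(x(\lambda),c)}\le\mu\sqrt X+(1-\mu)\sqrt Y.$$

For every $\nu\in(0,1)$, the Cauchy–Schwarz inequality gives

$$\left[\mu X+(1-\mu)Y\right]^2=\Big(\sum_iz_iw_i\Big)^2\le\Gamma(\nu)\sum_id_\nu(t_i)w_i^2\le\Gamma(\nu)\max\{X,Y\}.$$

Taking the infimum over $\nu$ replaces $\Gamma(\nu)$ by $V(c)$. It follows that $\sqrt{C(x(\lambda),c)/V(c)}$ is at most $h(\mu,\sqrt{Y/X})$ if $X\ge Y$, and at most $h(1-\mu,\sqrt{X/Y})$ otherwise. This proves "$\le$" in (2.7).

For the lower bound, take $0<r<1$ and

$$A=\mathrm{diag}\{1,r\},\qquad E_a=\mathrm{diag}\{r,1\},\qquad H=W=I_2,\qquad Q=qI_2.$$

Then $\lambda_l=1$ and $C(x,c)=q\|x\|^2+(\|Ax-b\|+\|E_ax-E_b\|)^2$. Let $e_1,e_2$ be the coordinate vectors. For $b=e_1$ and $E_b=0$, the choice $x=e_1$ shows that $V(c)\le q+r^2$. On the other hand,

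$$x(\lambda)=\gamma e_1,\qquad\gamma=\frac{\mu}{\mu+(1-\mu)r^2+q\mu(1-\mu)},$$

so that $\sqrt{C(x(\lambda),c)}\ge1-(1-r)\gamma\ge r\,h(\mu,r)$. The data $b=0$, $E_b=e_2$ give the same bounds with $1-\mu$ in place of $\mu$. Hence, for this model and every $\mu\in(0,1)$,

$$\sup_{c\ne0}\frac{C(x(\lambda),c)}{V(c)}\ge\frac{r^2}{q+r^2}\,\max\{h(\mu,r),\,h(1-\mu,r)\}^2. \tag{6.1}$$

Choosing the maximizing $r$ and letting $q\to0$ proves (2.7).

Finally, fix $r=\sqrt2-1$. Since $h(\mu,r)$ decreases in $\mu$, the maximum in (6.1) is at least $h(1/2,r)=(1+\sqrt2)/2$ for all $\mu$ simultaneously. Letting $q\to0$ proves the last assertion of Theorem 2.4. ∎

## 7. CONCLUDING REMARKS.

The on-line minimization of $G(\lambda)$ can be replaced by a choice among about $\pi/(4\sqrt\epsilon)$ precomputed linear gains, at a relative excess cost of at most $\epsilon$. The model (5.1) shows that no design valid for all models can save more than one gain over this construction. With a single gain the optimal factor is $4/3$, which (2.6) attains and no frozen multiplier does.

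These statements concern one min-max step, with $Q>0$, $W>0$ and one perturbation block. They do not address the stability of the recursions obtained by repeating the step, or schemes that blend several gains with data-dependent coefficients. The exact value of $\rho_k$ within the bounds (2.4) remains open for $k\ge2$.

## REFERENCES

[1] A. H. Sayed and V. H. Nascimento, Design criteria for uncertain models with structured and unstructured uncertainties, in *Robustness in Identification and Control*, A. Garulli, A. Tesi, and A. Vicino, editors, pp. 159–173, Springer, London, 1999.

[2] A. H. Sayed, V. H. Nascimento, and F. A. M. Cipparrone, A regularized robust design criterion for uncertain data, *SIAM J. Matrix Anal. Appl.*, vol. 23, no. 4, pp. 1120–1142, 2002.

[3] L. El Ghaoui and H. Lebret, Robust solutions to least-squares problems with uncertain data, *SIAM J. Matrix Anal. Appl.*, vol. 18, no. 4, pp. 1035–1064, 1997.

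[4] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, Parameter estimation in the presence of bounded data uncertainties, *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 1, pp. 235–252, 1998.

[5] A. H. Sayed and H. Chen, A uniqueness result concerning a robust regularized least-squares solution, *Systems & Control Letters*, 2002, doi:10.1016/S0167-6911(02)00160-3.

[6] A. H. Sayed, A framework for state-space estimation with uncertain models, *IEEE Trans. Automat. Control*, vol. 46, no. 7, pp. 998–1013, 2001.

[7] A. Bemporad and C. Filippi, An algorithm for approximate multiparametric convex programming, *Comput. Optim. Appl.*, vol. 35, pp. 87–108, 2006.

[8] J. Giesen, J. Mueller, S. Laue, and S. Swiercy, Approximating concavely parameterized optimization problems, in *Advances in Neural Information Processing Systems 25*, 2012.

[9] O. Sabag, S. Lale, and B. Hassibi, Optimal competitive-ratio control, arXiv:2206.01782, 2022.

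[10] T. Hu and Z. Lin, Composite quadratic Lyapunov functions for constrained control systems, *IEEE Trans. Automat. Control*, vol. 48, no. 3, pp. 440–450, 2003.

[11] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, Berlin, 1976.

[12] Y. Ameur and M. Cwikel, On the K-divisibility constant for some special finite-dimensional Banach couples, *J. Math. Anal. Appl.*, vol. 360, pp. 130–155, 2009.
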